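\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Plug-and-Play Voltage/Current Control of DC Microgrid Clusters with Grid-Forming/Feeding Converters: A Short Proof of Line-independent Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Tucci, Soloperto, Martinelli, Guerrero and Ferrari-Trecate proved that a cluster of dc microgrids (MGs) is asymptotically stable when the gains of each grid-forming and grid-feeding converter satisfy explicit local inequalities. We revisit this theorem in their linear model, with resistive lines and with resistive and constant-current loads. The contributions are the following.
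\begin{itemize}
\item The theorem is proved directly from the eigenvalue equations, using one partial fraction expansion and one power balance. No Lyapunov function, invariance principle or interconnection theorem is used.
\item The same proof allows disconnected networks, zero load conductances, $RL$ lines, and equality in the upper bound on the grid-forming integral gain. If this bound is exceeded while the other inequalities hold, a single MG with light load and large capacitance is unstable.
\item The other two stability results of Han et al.\ are recovered in a few lines each. They concern grid-feeding converters alone with resistive loads, and the leader-based secondary layer on a connected communication graph under the unit-gain approximation.
\end{itemize}
The proof works because the gain inequalities make each controlled converter behave as a passive circuit.
\end{abstract}

\section{Introduction}
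\label{sec:intro}

In a dc microgrid (MG), storage devices support the bus voltage through grid-forming converters, and renewable sources inject a prescribed current through grid-feeding converters. When MGs are linked into a cluster, one wants to add and remove them without retuning any regulator. Plug-and-play (PnP) voltage controllers for grid-forming converters were introduced in \cite{tucci16}, and their design was made independent of the power lines in \cite{tucci18}. Han et al.\ \cite{han17} then treated MGs containing both kinds of converter. Their main result \cite[Theorem 2]{han17} states that explicit inequalities on six local gains make the whole cluster asymptotically stable. An extension to loads with a constant-power component is given in \cite{han19}.

The proof in \cite{han17} goes through four propositions and two lemmas, one of which is referred to \cite{tucci18}. It determines a structured $5\times5$ Lyapunov matrix for each MG, shows that the derivative of the collective Lyapunov function is negative semidefinite, computes the set where it vanishes, and applies the LaSalle theorem. For grid-forming units, Nahata et al.\ \cite{nahata20} give a modular argument based on passivity, which also covers dynamic lines and nonlinear loads; see \cite{strehle20} for a related port-Hamiltonian design. The argument of \cite{nahata20} again rests on a storage function and the LaSalle theorem. Even when this function is supplied in advance, such a proof must check its positivity, compute its derivative and identify an invariant set.

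A second line of work gives general frequency-domain criteria for dc MGs \cite{laib21,sun26a,sun26b}, including explicit positivity tests for second-order transfer functions \cite[Proposition 17]{sun26a}. These are the closest in spirit to the present report. To obtain asymptotic stability from such a criterion, one must verify its hypotheses for the controller at hand, and also account for modes on the imaginary axis and modes that are invisible from the ports. We work with an eigenvector of the full closed-loop matrix, so these modes need no separate theory.

The ingredients are classical. Positive real admittances are due to Brune \cite{brune31}, the reading of a partial fraction expansion as a circuit goes back to Foster \cite{foster24}, and the power balance is an instance of Tellegen's identity \cite{tellegen52}. Viewing control loops as circuit elements is also established practice in power electronics \cite{li21}. Our contribution is to show that these ideas reduce the theorem of \cite{han17} to a short computation, in which none of the cited results has to be invoked. In detail:
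\begin{enumerate}[(i)]
\item Theorem \ref{thm:main} contains \cite[Theorem 2]{han17}. Its only prerequisite is that a linear system is exponentially stable when all its eigenvalues have negative real part.
\item The same computation proves \cite[Theorem 1]{han17}, on grid-feeding converters with resistive loads, and extends both theorems to $RL$ lines.
\item Given the other gain inequalities, the upper bound on the grid-forming integral gain is exact for a design that must work for all capacitances and loads.
\end{enumerate}
All models here are linear. The results of \cite{han19,nahata20} on nonlinear loads are not reproved.

Section \ref{sec:model} recalls the electrical model. Section \ref{sec:ctrl} describes the controllers, and the complete proof of the main theorem is in Section \ref{sec:proof}. Its by-products are collected in Section \ref{sec:more}, and the secondary layer is treated in Section \ref{sec:sec}.

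\medskip
\noindent\textbf{Notation.} The superscript $C$ marks a current-controlled (grid-feeding) distributed generation unit, or CDGU. The superscript $V$ marks a voltage-controlled (grid-forming) one, or VDGU. A formula containing $\bullet$ holds for both $\bullet=C$ and $\bullet=V$. For a complex number $z\neq0$ one has $\re(1/z)=\re z/|z|^2$, so inversion preserves the sign of the real part.

\section{DC MG Clusters with Grid-Forming/Feeding Converters}
\label{sec:model}

The MGs are the nodes $\DD=\{1,\dots,N\}$ of an undirected graph $\GG_{el}=(\DD,\EE)$ whose edges are the power lines, and $\NN_i$ is the set of neighbors of node $i$. MG $i$ has one CDGU and one VDGU on a common bus. Its model in \cite{han17} is
\begin{equation}
\label{eq:plant}
\left\{
\begin{aligned}
C_{ti}\dot V_i&=I_{ti}^C+I_{ti}^V-g_iV_i-\sum_{j\in\NN_i}\frac{V_i-V_j}{R_{ij}}-I_{Li},\\
L_{ti}^\bullet\dot I_{ti}^\bullet&=-V_i-R_{ti}^\bullet I_{ti}^\bullet+V_{ti}^\bullet .
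\end{aligned}
\right.
\end{equation}
Here $V_i$ is the bus voltage, $I_{ti}^\bullet$ are the filter currents and $V_{ti}^\bullet$ are the converter commands. The parameters are the capacitance $C_{ti}>0$, the filter inductances $L_{ti}^\bullet>0$, the filter resistances $R_{ti}^\bullet$ and the line resistances $R_{ij}=R_{ji}>0$. The load consists of a constant current $I_{Li}$ and a conductance $g_i\geq0$. In \cite{han17}, $g_i=1/R_{Li}$ is positive and $\GG_{el}$ is connected. We assume neither.

\section{Stabilizing voltage/current controllers}
\label{sec:ctrl}

\subsection{Structure of the PnP controllers}

Given constant references $I_{ref,i}$ and $V_{ref,i}$, the controller of \cite{han17} is
\begin{equation}
\label{eq:ctrl}
\dot v_i^C=I_{ref,i}-I_{ti}^C,\qquad
\dot v_i^V=V_{ref,i}-V_i,\qquad
V_{ti}^\bullet=k_{1,i}^\bullet V_i+k_{2,i}^\bullet I_{ti}^\bullet+k_{3,i}^\bullet v_i^\bullet .
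\end{equation}
Let $\bx$ collect the states $(V_i,I_{ti}^C,v_i^C,I_{ti}^V,v_i^V)$, $i\in\DD$. The closed loop \eqref{eq:plant}--\eqref{eq:ctrl} has the form $\dot\bx=\bF\bx+\mathbf{w}$, where the constant vector $\mathbf{w}$ accounts for the references and the currents $I_{Li}$. Put
\[
a_i^\bullet=1-k_{1,i}^\bullet,\qquad b_i^\bullet=R_{ti}^\bullet-k_{2,i}^\bullet,\qquad c_i^\bullet=k_{3,i}^\bullet .
\]
For $s\in\mathbb{C}$ and $\bx\in\mathbb{C}^{5N}$, the equation $\bF\bx=s\bx$ then says that, for all $i\in\DD$,
\begin{subequations}
\label{eq:eig}
\begin{align}
sC_{ti}V_i&=I_{ti}^C+I_{ti}^V-g_iV_i-\sum_{j\in\NN_i}\frac{V_i-V_j}{R_{ij}},\label{eq:bus}\\
sL_{ti}^\bullet I_{ti}^\bullet&=-a_i^\bullet V_i-b_i^\bullet I_{ti}^\bullet+c_i^\bullet v_i^\bullet,\label{eq:filter}\\
sv_i^C&=-I_{ti}^C,\qquad sv_i^V=-V_i.\label{eq:int}
\end{align}
\end{subequations}

\subsection{Conditions for stability of the closed-loop MG clusters}
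\label{sec:proof}

\begin{assum}
\label{ass:gains}
For every $i\in\DD$, the gains satisfy
\begin{subequations}
\begin{gather}
k_{1,i}^\bullet<1,\qquad k_{2,i}^\bullet<R_{ti}^\bullet,\qquad k_{3,i}^\bullet>0,\label{eq:signs}\\
k_{3,i}^V\leq\frac{1}{L_{ti}^V}(k_{1,i}^V-1)(k_{2,i}^V-R_{ti}^V).\label{eq:bound}
\end{gather}
\end{subequations}
Equivalently, $a_i^\bullet,b_i^\bullet,c_i^\bullet>0$ and $d_i:=a_i^Vb_i^V-L_{ti}^Vc_i^V\geq0$.
\end{assum}

These are the inequalities of \cite{han17}, except that \eqref{eq:bound} is strict there.

\begin{lem}
\label{lem:adm}
Let Assumption \ref{ass:gains} hold, and let $s\neq0$ with $\re s\geq0$. Then \eqref{eq:filter} and \eqref{eq:int} imply $I_{ti}^\bullet=-y_i^\bullet V_i$, where $\re y_i^C>0$ and $\re y_i^V\geq0$.
\end{lem}

\begin{proof}
We drop the index $i$. Substituting $v^C=-I_t^C/s$ and $v^V=-V/s$ into \eqref{eq:filter} gives
\[
\Big(sL_t^C+b^C+\frac{c^C}{s}\Big)I_t^C=-a^CV,\qquad
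\big(sL_t^V+b^V\big)I_t^V=-\Big(a^V+\frac{c^V}{s}\Big)V .
\]
Since $s$ and $1/s$ have nonnegative real part, the coefficients of $I_t^C$ and $I_t^V$ have positive real part. Dividing by them yields $I_t^\bullet=-y^\bullet V$ with
\begin{equation}
\label{eq:adm}
y^C=\frac{a^C}{sL_t^C+b^C+c^C/s},\qquad
y^V=\frac{a^Vs+c^V}{s\,(sL_t^V+b^V)}=\frac{1}{b^V}\left(\frac{c^V}{s}+\frac{d}{sL_t^V+b^V}\right).
\end{equation}
Inversion preserves the sign of the real part, so $\re y^C>0$ and $\re y^V\geq0$.
\end{proof}

\begin{thm}
\label{thm:main}
Under Assumption \ref{ass:gains}, for any graph $\GG_{el}$, all eigenvalues of $\bF$ have negative real part. Hence the origin of $\dot\bx=\bF\bx$ is globally exponentially stable.
\end{thm}

\begin{proof}
Let $\bF\bx=s\bx$ with $\re s\geq0$. We show that $\bx=0$.

If $s=0$, then \eqref{eq:int} gives $I_{ti}^C=V_i=0$ for all $i$. Next \eqref{eq:bus} gives $I_{ti}^V=0$, and \eqref{eq:filter} gives $v_i^\bullet=0$.

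If $s\neq0$, insert $I_{ti}^\bullet=-y_i^\bullet V_i$ from Lemma \ref{lem:adm} into \eqref{eq:bus}, multiply by the conjugate $\overline{V_i}$ and sum over $i$. Pairing the two terms that come from each line, we obtain
\begin{equation}
\label{eq:power}
\sum_{i\in\DD}\big(sC_{ti}+g_i+y_i^C+y_i^V\big)|V_i|^2+\sum_{\{i,j\}\in\EE}\frac{|V_i-V_j|^2}{R_{ij}}=0 .
\end{equation}
Each coefficient in the first sum has positive real part, and the second sum is nonnegative. Thus $V_i=0$ for all $i$. Then $I_{ti}^\bullet=-y_i^\bullet V_i=0$, and $v_i^\bullet=0$ by \eqref{eq:int}.
\end{proof}

\begin{rmk}
Theorem \ref{thm:main} contains \cite[Theorem 2]{han17}. Indeed, $\bF$ is the closed-loop matrix of that report, assembled from its local matrices $F_i$ and its line and load terms.\footnote{The matrix $\hat B_i$ is printed with reversed signs in \cite[Section 5.1]{han17}. We use the signs of the electrical model and of $F_i$, as does the proof given there.} Assumption 1 of \cite{han17} prescribes the form of a Lyapunov function and is not needed. Tracking also follows. Since $\bF$ is invertible, $\dot\bx=\bF\bx+\mathbf{w}$ has a unique equilibrium. All solutions converge to it, and by \eqref{eq:ctrl} it satisfies $V_i=V_{ref,i}$ and $I_{ti}^C=I_{ref,i}$. As the graph is arbitrary, the same holds after any plug-in or plug-out.
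\end{rmk}

\begin{rmk}
Formula \eqref{eq:adm} describes a circuit. Seen from the bus, the controlled CDGU is a series $RLC$ branch. The controlled VDGU is an inductor $b^V/c^V$ in parallel with a series $RL$ branch of dc conductance $d/(b^V)^2$, and \eqref{eq:bound} says that this conductance is not negative. The inductor carries the current $c^Vv^V/b^V$, so for $d>0$ these two branches store the energy
\[
\frac{c^V}{2b^V}\,(v^V)^2+\frac{L_t^Vb^V}{2d}\Big(I_t^V-\frac{c^V}{b^V}v^V\Big)^2 .
\]
Up to a positive factor, this is the quadratic form of the block $\mathcal{P}_{44,i}^V$ derived in \cite[Proposition 4]{han17}.
\end{rmk}

\section{Further stability results for the primary layer}
\label{sec:more}

\subsection{Multiple CDGUs and dynamic lines}

A network of CDGUs alone is obtained by deleting $I_{ti}^V$, $v_i^V$ and their equations from \eqref{eq:plant}--\eqref{eq:ctrl}. The next statement contains \cite[Theorem 1]{han17}, where all $g_i$ are positive.

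\begin{cor}
\label{cor:cdgu}
A network of CDGUs is globally exponentially stable if \eqref{eq:signs} holds with $\bullet=C$ for all $i$, and each connected component of $\GG_{el}$ has a node with $g_i>0$.
\end{cor}

\begin{proof}
For $s\neq0$, repeat the proof of Theorem \ref{thm:main} without the terms $y_i^V$. For $s=0$, \eqref{eq:int} gives $I_{ti}^C=0$, so \eqref{eq:power} holds with $s=y_i^\bullet=0$. The voltage is therefore constant on each component and zero wherever $g_i>0$. Hence all $V_i$ vanish, and \eqref{eq:filter} gives $v_i^C=0$.
\end{proof}

\begin{cor}
\label{cor:lines}
Theorem \ref{thm:main} and Corollary \ref{cor:cdgu} remain true if each term $(V_i-V_j)/R_{ij}$ in \eqref{eq:plant} is replaced by a line current $I_{ij}=-I_{ji}$ obeying $L_{ij}\dot I_{ij}=V_i-V_j-R_{ij}I_{ij}$, with $L_{ij}=L_{ji}>0$.
\end{cor}

\begin{proof}
For $\re s\geq0$, the new eigenvalue equations give $I_{ij}=(V_i-V_j)/(R_{ij}+sL_{ij})$. Thus $R_{ij}$ becomes $R_{ij}+sL_{ij}$ in \eqref{eq:bus} and \eqref{eq:power}. Nothing changes for $s=0$, and for $s\neq0$ the second sum in \eqref{eq:power} still has nonnegative real part. The original states vanish as before, and then $I_{ij}=0$.
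\end{proof}

\subsection{Exactness of the bound on the integral gain}

\begin{prop}
\label{prop:sharp}
Consider a single MG whose gains satisfy \eqref{eq:signs} and violate \eqref{eq:bound}, so that $d<0$. If $0\leq g<-d/(b^V)^2$, then $\bF$ has an eigenvalue with positive real part for all sufficiently large $C_t$.
\end{prop}

\begin{proof}
Regard \eqref{eq:adm} as defining rational functions of $s$. Put $\kappa=c^V/b^V$ and $h(s)=g+y^C(s)+y^V(s)-\kappa/s$. Then $h$ is analytic at $0$, with $h(0)=g+d/(b^V)^2<0$. Every solution of
\[
sC_t+\frac{\kappa}{s}+h(s)=0
\]
with $\re s>0$ is an eigenvalue: to satisfy \eqref{eq:eig}, take $V=1$, $I_t^\bullet=-y^\bullet(s)$ and $v^\bullet$ from \eqref{eq:int}. Multiply the equation by $s$ and set $C_t=\varepsilon^{-2}$, $s=\varepsilon\mu$. It becomes $\mu^2+\kappa+\varepsilon\mu\,h(\varepsilon\mu)=0$, which for $\varepsilon=0$ has a simple, purely imaginary root $\mu_0$. By the implicit function theorem, there is a root $\mu=\mu_0-\frac12h(0)\varepsilon+O(\varepsilon^2)$. Its real part is positive for all small $\varepsilon>0$.
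\end{proof}

\begin{rmk}
By Theorem \ref{thm:main} and Proposition \ref{prop:sharp}, gains satisfying \eqref{eq:signs} are stabilizing for all graphs, capacitances and loads if and only if they satisfy \eqref{eq:bound}. A particular cluster may tolerate a larger gain.
\end{rmk}

\section{Leader-based Distributed Secondary Controller}
\label{sec:sec}

For completeness, we recover the remaining result of \cite{han17} by the standard modal argument for consensus with a leader. Let $z\in\mathbb{R}^N$ collect either the bus voltages or the per-unit CDGU currents. Let $z^{Pri}\in\mathbb{R}^N$ and $z^{Sec}\in\mathbb{R}$ be the constant primary and leader references. In \cite[Section 6]{han17} the primary loops are approximated by unit gains, which gives
\begin{equation}
\label{eq:sec}
z=z^{Pri}-K_Pe-K_I\int e\,dt,\qquad e=M(z-z^{Sec}\mathbf{1}_N).
\end{equation}
Here $\mathbf{1}_N$ is the vector of ones. The matrix $M$ is the Laplacian of an undirected communication graph $(\DD,\EE^{Sec})$, with $1$ added to the diagonal entry of each MG in the set $\NN_L$ of those that hear the leader.

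\begin{prop}
If the communication graph is connected, $\NN_L\neq\emptyset$, $K_P\geq0$ and $K_I>0$, then every solution of \eqref{eq:sec} converges exponentially to $z^{Sec}\mathbf{1}_N$.
\end{prop}

\begin{proof}
The form $\xi^TM\xi=\sum_{\{i,j\}\in\EE^{Sec}}(\xi_i-\xi_j)^2+\sum_{i\in\NN_L}\xi_i^2$ is positive for $\xi\neq0$, so the symmetric matrix $M$ has eigenvalues $m_1,\dots,m_N>0$. With $\xi=z-z^{Sec}\mathbf{1}_N$, differentiating \eqref{eq:sec} gives $(I+K_PM)\dot\xi=-K_IM\xi$. In an eigenbasis of $M$, the $k$-th coordinate of $\xi$ decays at the rate $K_Im_k/(1+K_Pm_k)>0$.
\end{proof}

As in \cite{han17}, this result concerns the approximate model \eqref{eq:sec} only.

\section{Conclusions}

For the linear MG cluster model of Han et al., the PnP gain inequalities give each controlled converter the admittance of a passive circuit, as \eqref{eq:adm} shows. The power balance \eqref{eq:power} then excludes all nonzero eigenvalues in the closed right half-plane, and the integrators exclude the eigenvalue zero. This proves their main theorem in full. The same formulas cover CDGU networks with resistive loads and dynamic lines. They also show that, given the other inequalities, the bound on the grid-forming integral gain cannot be raised without information on the capacitances, loads or network.

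\begin{thebibliography}{99}

\bibitem{tucci16}
M.~Tucci, S.~Riverso, J.~C. Vasquez, J.~M. Guerrero, and G.~Ferrari-Trecate, ``A decentralized scalable approach to voltage control of DC islanded microgrids,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~24, no.~6, 2016. arXiv:1503.06292.

\bibitem{tucci18}
M.~Tucci, S.~Riverso, and G.~Ferrari-Trecate, ``Line-independent plug-and-play controllers for voltage stabilization in DC microgrids,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~3, 2018. See also arXiv:1609.02456.

\bibitem{han17}
R.~Han, M.~Tucci, R.~Soloperto, A.~Martinelli, J.~M. Guerrero, and G.~Ferrari-Trecate, ``Hierarchical plug-and-play voltage/current controller of DC microgrid clusters with grid-forming/feeding converters: Line-independent primary stabilization and leader-based distributed secondary regulation,'' arXiv:1707.07259, 2017.

\bibitem{han19}
R.~Han, M.~Tucci, A.~Martinelli, J.~M. Guerrero, and G.~Ferrari-Trecate, ``Stability analysis of primary plug-and-play and secondary leader-based controllers for DC microgrid clusters,'' \emph{IEEE Trans. Power Syst.}, vol.~34, no.~3, pp.~1780--1800, 2019.

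\bibitem{nahata20}
P.~Nahata, R.~Soloperto, M.~Tucci, A.~Martinelli, and G.~Ferrari-Trecate, ``A passivity-based approach to voltage stabilization in DC microgrids with ZIP loads,'' \emph{Automatica}, vol.~113, 2020.

\bibitem{strehle20}
F.~Strehle et al., ``A scalable port-Hamiltonian approach to plug-and-play voltage stabilization in DC microgrids,'' arXiv:2002.05050, 2020.

\bibitem{laib21}
K.~Laib, J.~Watson, Y.~Ojo, and I.~Lestas, ``Decentralized stability conditions for DC microgrids: Beyond passivity approaches,'' arXiv:2109.02708, 2021.

\bibitem{sun26a}
Z.~Sun, S.~Jiang, X.~Peng, X.~Zhu, X.~He, and H.~Geng, ``Decentralized certification of regional pole placement via positive functions with application to DC microgrids,'' arXiv:2605.13529, 2026.

\bibitem{sun26b}
Z.~Sun, S.~Jiang, X.~Peng, X.~He, and H.~Geng, ``Passivity-based decentralized stability criterion and active-damping design for DC microgrids,'' arXiv:2611.30503, 2026.

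\bibitem{brune31}
O.~Brune, ``Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency,'' \emph{J. Math. and Phys.}, vol.~10, pp.~191--236, 1931.

\bibitem{foster24}
R.~M. Foster, ``A reactance theorem,'' \emph{Bell Syst. Tech. J.}, vol.~3, pp.~259--267, 1924.

\bibitem{tellegen52}
B.~D.~H. Tellegen, ``A general network theorem, with applications,'' \emph{Philips Res. Rep.}, vol.~7, pp.~259--269, 1952.

\bibitem{li21}
Y.~Li, Y.~Gu, Y.~Zhu, A.~Junyent-Ferr\'e, X.~Xiang, and T.~C. Green, ``Impedance circuit model of grid-forming inverter: Visualizing control algorithms as circuit elements,'' \emph{IEEE Trans. Power Electron.}, vol.~36, no.~3, 2021.

\end{thebibliography}

\end{document}
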